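# One-Sensor Independent Process Analysis of Weakly Mixing Analytic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the blind separation of independent deterministic sources, such as Lorenz attractors, when their number, dimensions and equations are unknown. Each source is an analytic function of a weakly mixing real-analytic flow in a compactly supported stationary state. We prove that a sum of such sources has exactly one decomposition into independent irreducible stationary signals. Almost every continuous-time trajectory of the sum determines the trajectories of these signals. One sensor suffices, nothing is assumed to be generic, and the sources may have identical laws. Suppose in addition that every flow is hyperbolic, that is, has exactly one zero Lyapunov exponent. Then samples taken at any fixed rate suffice, and the sensor may be any analytic function that depends on all the sources. The samples determine the number of sources, and the reading that the sensor would give if each source were shifted in time separately. For a linear sensor, the hyperbolic task reduces to a nonlinear auto-regressive fit, ordinary Independent Component Analysis and a regression. The theorems concern exact, infinitely long records.

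**Key words** Independent Process Analysis, single-channel source separation, chaotic processes, separation theorem, weak mixing

## Originality and Contribution

Independent Process Analysis normally needs a sensor for every hidden coordinate. We show that one noiseless sensor is enough for weakly mixing analytic flows, whatever their number and dimensions. For linear sensors we prove a unique factorization theorem, which excludes every rival explanation by independent stationary signals. For hyperbolic sources we also treat nonlinear sensors and sampled data, and we show that the number of sources is the dimension of the space of bounded solutions of a linear recursion.

## 1 Introduction

Independent Component Analysis (ICA) recovers independent scalar sources from an invertible linear mixture [2]. Independent Subspace Analysis allows the sources to be vectors [3, 4], and Independent Process Analysis (IPA) lets them evolve in time. Szabó, Póczos and Lőrincz [1] showed that the dynamics can reveal the number and the dimensions of auto-regressive (AR) sources. Under suitable conditions, one applies ICA to the innovations and reads the groups from the predictive matrix. Nonlinear AR dynamics are treated in [5]. These works assume an invertible mixing matrix.

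One experiment of [1] falls outside its model. Three Lorenz systems, which have no driving noise, were separated from nine mixtures, and the authors suggested that chaotic processes can be separated more generally. We ask how far this is true, and how many sensors it takes.

Several lines of work come close to this question.

- Single-channel ICA needs sources with disjoint spectra [6]. Other single-channel results use finite alphabets [7].
- Sums of chaotic signals have been separated by synchronization, with known equations [8], and by learning from separated training signals [9, 10].
- Furstenberg [11] proved that two integrable stationary processes with known laws can be recovered from their sum if they are disjoint. He also proved that processes of positive entropy are never disjoint, so this result misses chaotic pairs.
- Delay embedding [12, 13] reconstructs the joint state for a generic sensor. It does not say how that state splits into sources, or whether the splitting is unique.
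- Nonlinear ICA for time series [14, 15, 16] assumes injective mixing and sources with densities. Levin's method [17] also uses invertible mixing.

We know of no earlier identifiability theorem for the blind separation of a general class of chaotic flows from one sensor. We prove such theorems for weakly mixing analytic flows.

The method is to attach a finite-dimensional tangent space to the observed trajectory. This space is determined by the law of the observation, yet it contains the velocity of every source. Linearization along a solution is a familiar tool in differential algebra [18], and control of commuting flows through neutral directions is familiar from the study of centralizers [19]. We combine these ideas with joinings [11, 20].

Section 2 defines the model and its ambiguities. Section 3 states the separation theorems and the resulting procedure. Examples and counterexamples follow in Section 4, a discussion in Section 5, and conclusions in Section 6. All proofs are in the Appendix.

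## 2 The Model

We give the equations in Section 2.1 and describe what can be identified in Section 2.2.

### 2.1 The Equations

**Definition 1** A *system* is a stationary process $x(t)=\varphi^t(x(0))$, $t\in\mathbb R$. Here $\varphi$ is the flow of a real-analytic vector field $V$ on a real-analytic manifold, and the law $\mu$ of $x(0)$ is invariant and has compact support.

- The system is *weakly mixing* if no non-constant $f\in L^2(\mu)$ satisfies $f\circ\varphi^t=e^{i\omega t}f$ for some $\omega\in\mathbb R$ and all $t$.
- It is *hyperbolic* if $V\ne0$ almost surely (a.s.) and exactly one Lyapunov exponent, counted with multiplicity, is zero.

Throughout, $x^1,\dots,x^M$ are independent weakly mixing systems with vector fields $V_m$, flows $\varphi_m$ and dimensions $d^m$. Put $D=\sum_m d^m$ and $x=(x^1,\dots,x^M)$. We observe

$$z(t)=h\big(x^1(t),\dots,x^M(t)\big)\in\mathbb R^n, \tag{1}$$

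where $h$ is analytic. Any $n\ge1$ is allowed. Source $m$ is *audible* if $h(x(0))$ is not a.s. a function of the other $M-1$ states.

The sensor is *linear* if

$$z(t)=\sum_{m=1}^M s^m(t),\qquad s^m(t)=a^m(x^m(t)), \tag{2}$$

with analytic $a^m$. This includes $z=\mathbf Ax$ for a matrix $\mathbf A$ with any number of rows. The observer knows none of $M$, $d^m$, $V_m$, $h$ and $a^m$.

### 2.2 Ambiguities

The order of the sources cannot be identified. Constants can be moved between the terms of (2), so we take every $s^m$ to be centered and non-zero. Two independent sources can also be declared to be a single source. This leads to the following notion.

**Definition 2** A *signal* is a centered stationary $\mathbb R^n$-valued process with continuous paths. A non-zero signal is *irreducible* if it does not have the law of a sum of two independent non-zero signals.

A nonlinear sensor has no summands, and the coordinates of each hidden system are arbitrary. The natural target is then the *multi-time field*

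$$Z(t_1,\dots,t_M)=h\big(x^1(t_1),\dots,x^M(t_M)\big). \tag{3}$$

The observation is its diagonal. Knowing $Z$, one can freeze all sources but one and listen to the remaining source. For a linear sensor, $Z=\sum_m s^m(t_m)$, and averaging over the other arguments gives $s^m$.

By the ergodic theorem, almost every record determines the law of the observation. A map that depends only on this law is therefore blind.

## 3 Separation Theorems and Consequences

Section 3.1 treats linear sensors without assuming hyperbolicity. Sections 3.2 and 3.3 concern hyperbolic sources.

### 3.1 Linear Sensors

**Theorem 1 (Separation theorem for linear sensors)** *Let $z$ be given by (2), with independent weakly mixing systems.*

1. *The process $z$ has the law of a sum of at most $D$ independent irreducible signals.*
2. *There is a measurable map $\Psi$ from paths to finite unordered lists of paths, depending only on the law of $z$, with the following property. If $r^1,\dots,r^K$ are independent irreducible signals whose sum has the law of $z$, then*
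$$\{r^1,\dots,r^K\}=\Psi(r^1+\dots+r^K)\quad\text{a.s.} \tag{4}$$
3. *If $y^1,\dots,y^L$ are independent non-zero signals whose sum has the law of $z$, then a.s. the list $\Psi(y^1+\dots+y^L)$ can be divided into $L$ groups with sums $y^1,\dots,y^L$.*
4. *If $x^m$ is hyperbolic, then $s^m$ is irreducible.*

*In particular, if the $s^m$ are irreducible, then the path of $z$ a.s. determines $M$ and, up to order, the paths $s^1,\dots,s^M$.*

Parts 1–3 are proved in Appendix B and part 4 in Appendix C.1.

**Note 1** The rival signals in parts 2 and 3 are not assumed to be smooth, deterministic or ergodic. No condition relates the sources to each other, apart from independence. They may be copies of one system heard with equal gains. In that case the sum map is not injective, so no embedding theorem applies.

### 3.2 Nonlinear Sensors and Sampled Data

**Theorem 2 (Separation theorem for analytic sensors)** *Let $z$ be given by (1), with independent, weakly mixing, hyperbolic and audible systems. Fix any $\tau>0$. Then the samples $(z(k\tau))_{k\in\mathbb Z}$ a.s. determine $M$, and they determine the field $Z$ up to a permutation of its arguments.*

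*Precisely, these objects are a measurable function of the samples, and the function is the same for all models of this kind that have the same law of the samples.*

The proof is in Appendix C.2.

**Note 2** The sampling step is arbitrary. Already for $M=1$, the theorem says that the samples of such a system determine its continuous-time output, with no aliasing.

### 3.3 A Non-combinatorial Procedure

**Theorem 3 (Reduction to ICA)** *Let $z$ be given by (2), with $n=1$ and with independent, weakly mixing, hyperbolic systems. Fix $\tau>0$ and write $z_k=z(k\tau)$.*

1. *There is a smallest $p$, with $1\le p\le D$, for which the law of $(z_{k-p},\dots,z_k)$ is carried by countably many analytic hypersurfaces. These can be chosen as graphs*
$$z_k=G(z_{k-1},\dots,z_{k-p}). \tag{5}$$
*The slopes $g_i(k)=\partial G/\partial z_{k-i}$ at the observed point are a.s. independent of the choice of graphs.*
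2. *Almost surely, the bounded solutions of*
$$v_k=\sum_{i=1}^p g_i(k)\,v_{k-i},\qquad k\in\mathbb Z, \tag{6}$$
*form an $M$-dimensional space, with basis $(\dot s^m(k\tau))_k$, $m=1,\dots,M$.*
3. *For every $m$ and $k$,*
$$s^m(k\tau)=E\big[z_k\mid(\dot s^m(l\tau))_{l\in\mathbb Z}\big]. \tag{7}$$

The proof is in Appendix C.3. The sources are therefore obtained as follows.

1. Fit the noise-free AR model (5) of smallest order.
2. Find a basis of the bounded solutions of (6). Its size is $M$.
3. Treat the basis sequences as $M$ sensors and apply ICA to them.
4. Regress $z$ on each ICA output separately, as in (7).

By part 2, the basis sequences are an invertible instantaneous mixture of the $\dot s^m$. These velocities are independent, bounded and non-constant, hence non-Gaussian. By Comon's theorem [2], any invertible linear demixing with independent outputs returns them up to order and scale. The scale does not affect step 4.

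Each source contributes exactly one ICA coordinate, whatever its dimension. Neither of the two combinatorial problems of [1], the search over dimensions and the search over permutations, arises.

## 4 Illustrations

The illustrations are exact examples. We report no simulations.

### 4.1 Lorenz Attractors

Consider the Lorenz equations with the classical parameters $(10,28,8/3)$, run at any positive speed. They have an attractor with a physical invariant measure [21]. This measure is mixing [22, 23] and hyperbolic [24].

All three theorems thus apply to any number of independent Lorenz systems, with equal or different speeds. For example, samples of the single sequence

$$x^1_1(k\tau)+\dots+x^M_1(k\tau)$$

of summed first coordinates determine $M$ and every summand. The experiment in [1] used the value 27 in place of 28, and we make no claim about mixing at that value.

Theorem 1 also covers non-hyperbolic sources, such as horocycle flows of compact hyperbolic surfaces.

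### 4.2 Counterexamples

**4.2.1 Weak Mixing** Let $s^m(t)=\cos(t+\theta_m)$, $m=1,2,3$, with independent uniform phases. Each source is ergodic and comes from a hyperbolic system. The sum is a sinusoid. It fixes two real parameters and leaves a continuum of possible phase triples. So ergodicity of each source cannot replace weak mixing.

**4.2.2 Finite Dimension** Two independent Gaussian signals with covariance $e^{-t^2}$ are mixing and have analytic paths. Their sum is independent of their difference, so it does not determine them.

**4.2.3 Flows and Maps** Let $s^m(k+1)=s^m(k)/3+e^m(k)$, $m=1,2$, with independent fair signs $e^m(k)$. Each source is a coordinate of a mixing horseshoe map that is affine near its invariant set. The sum determines only $e^1+e^2$. At every time when this vanishes, the two signs can be exchanged. So it matters in Theorems 2 and 3 that the samples come from flows.

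**4.2.4 Hyperbolicity for Nonlinear Sensors** On a compact quotient $\Gamma\backslash PSL_2(\mathbb C)$ with Haar measure, let $\varphi_\omega^t$ be right multiplication by $\mathrm{diag}(e^{(1+i\omega)t/2},e^{-(1+i\omega)t/2})$. This flow is mixing for every real $\omega$ [25], and it has two zero exponents. Choose a non-zero complex analytic-in-the-real-sense function $A$ with

$$A\big(x\,\mathrm{diag}(e^{i\theta/2},e^{-i\theta/2})\big)=e^{i\theta}A(x).$$

Observe two independent copies through $h=\mathrm{Re}\,(A(x^1)\overline{A(x^2)})$. The field is

$$Z_\omega(t_1,t_2)=\mathrm{Re}\Big(e^{i\omega(t_1-t_2)}A(\varphi_0^{t_1}x^1)\,\overline{A(\varphi_0^{t_2}x^2)}\Big).$$

Its diagonal does not depend on $\omega$, but the variance of $\partial Z_\omega/\partial t_1$ is unbounded in $\omega$. So Theorem 2 fails without hyperbolicity.

## 5 Discussion

In ICA, the obstruction to identifiability is a Gaussian source, and the remedy is non-Gaussianity. For sums of analytic flows, weak mixing plays the part of non-Gaussianity. The conclusion is stronger than uniqueness of the laws of the summands, which already fails for general distributions on the line [26]. Here the paths of the summands are determined as well.

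Part of this survives noise. Suppose that independent centered stationary Gaussian noise, of unknown covariance, is added to $z$. Let $\ell$ be a linear combination of finitely many noisy observations. Since $z$ is bounded, $2\theta^{-2}\log Ee^{\theta\ell}$ tends to the noise variance of $\ell$ as $\theta\to\infty$. This identifies the law of the noise, and division of characteristic functions identifies the law of $z$. The number and the laws of the irreducible sources are therefore still determined. We do not claim recovery of their paths in this case.

The procedure of Section 3.3 is exact for an infinite noiseless record. We give no finite-sample guarantee, and estimating (5) will be costly when $p$ is large. We have also left open the case of smooth flows that are not analytic, and the case of sampled data from non-hyperbolic sources.

## 6 Conclusions

One noiseless linear sensor, observed in continuous time, determines the independent irreducible components of any sum of outputs of weakly mixing analytic flows. For hyperbolic flows, samples at any rate suffice. They determine the multi-time field for every analytic sensor that hears all the sources, and for a linear sensor they reduce the task to ordinary ICA.

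## Appendix

We write $\partial=d/dt$, $(\sigma^tv)(u)=v(u+t)$ and $J_kv=(v(0),\dots,v^{(k)}(0))$. We use the following standard facts [20, 27].

- A flow is weakly mixing exactly when every centered $L^2$ function has an atomless spectral measure. The correlations of such a function tend to zero in mean absolute value.
- Factors, finite products and time-$t$ maps ($t\neq0$) of weakly mixing flows are weakly mixing, hence ergodic.
- The product of an ergodic flow and a weakly mixing flow is ergodic.
- An invariant probability that is absolutely continuous with respect to an ergodic one equals it.

We also use a *comparison principle*. Take two ergodic models with the same law of the observation. Draw the observation, and then draw the hidden variables of the two models conditionally independently. The joint law is stationary. Almost all of its ergodic components have the same two marginals and equal observations; we call such laws *ergodic joinings*.

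Suppose that some quantity agrees a.s. in every ergodic joining of every two models. Then it agrees in the conditionally independent coupling. Taking two copies of one model shows that the quantity is a function of the observation. Taking two different models shows that the function is the same for both.

## A Tangent Spaces

### A.1 Random Points

Let $\xi$ be a random point of an analytic manifold. For a countable family $\mathcal G$ of analytic functions, each defined on some open set, put

$$N_{\mathcal G}(\xi)=\mathrm{span}\{dg(\xi):g\in\mathcal G,\ g(\xi)=0\}.$$

Choose $\mathcal G$ to maximize $E\dim N_{\mathcal G}(\xi)$. The union of a maximizing sequence attains the maximum. Let $T(\xi)$ be the space of tangent vectors annihilated by $N_{\mathcal G}(\xi)$. By maximality, every locally defined analytic $g$ satisfies

$$dg(\xi)\,T(\xi)=0\quad\text{a.s. on }\{g(\xi)=0\}. \tag{8}$$

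Hence $T(\xi)$ is a.s. independent of the choice of $\mathcal G$. It is a measurable function of $\xi$, and this function depends only on the law of $\xi$.

**Lemma 1** *Let $F$ be an analytic map on an open set that contains $\xi$ a.s.*

(a) *For every analytic submanifold $Y$, we have $T(\xi)\subset T_\xi Y$ a.s. on $\{\xi\in Y\}$. There are countably many analytic submanifolds $Y_i$ such that a.s., for some $i$, $\xi\in Y_i$ and $T(\xi)=T_\xi Y_i$.*

(b) *$T(F(\xi))=dF(\xi)\,T(\xi)$ a.s.*

(c) *There is a Borel set on which $F$ is countable-to-one and which contains $\xi$ a.s. on the event that $dF(\xi)$ is injective on $T(\xi)$.*

(d) *If $\xi$ and $\eta$ are independent, then $T(\xi,\eta)=T(\xi)\times T(\eta)$ a.s.*

(e) *If $\xi(t)$ is stationary with $C^1$ paths, then $\dot\xi(0)\in T(\xi(0))$ a.s.*

*Proof* (a) Apply (8) to countably many local defining functions of $Y$. For the $Y_i$, take the common zero sets of finite subfamilies of $\mathcal G$, restricted to the points where their differentials are independent.

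(b) Applying (8) to $g\circ F$, with $g$ in a maximizing family for $F(\xi)$, gives $dF\,T(\xi)\subset T(F(\xi))$.

For the converse, cover the $Y_i$ by countably many connected charts $Y$ in the domain of $F$. Let $r$ be the maximal rank of $F|_Y$, and let $\Delta$ be an $r\times r$ minor of its Jacobian that is not identically zero ($\Delta=1$ if $r=0$). At each zero of $\Delta$, some partial derivative of $\Delta$, possibly of order zero, vanishes with non-zero differential. So the zeros of $\Delta$ lie in countably many hypersurfaces of $Y$.

By (a), $\xi$ a.s. avoids these hypersurfaces on the event $\{\xi\in Y,\ T(\xi)=T_\xi Y\}$. On this event $F|_Y$ therefore has constant rank near $\xi$. By the rank theorem, $F(\xi)$ lies on one of countably many submanifolds whose tangent space there is $dF\,T(\xi)$. Now apply (a) to $F(\xi)$.

(c) Take the union over $i$ of the sets of points of $Y_i$ at which $F|_{Y_i}$ is an immersion. An immersion is locally injective, so its fibers are countable.

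(d) Products of the manifolds in (a) give the inclusion $\subset$. For the reverse inclusion, take $g$ in a maximizing family for the pair. Apply (8) to $g(\cdot,\eta)$ with $\eta$ fixed, and to $g(\xi,\cdot)$ with $\xi$ fixed, and use Fubini's theorem.

(e) For $g\in\mathcal G$, the times at which $g(\xi(t))$ vanishes with non-zero derivative are isolated, so they have Lebesgue measure zero. By stationarity and Fubini's theorem, $t=0$ is a.s. not such a time. ∎

### A.2 Processes

A *probe* $\Lambda$ is a finite list of linear functionals on paths, each a finite linear combination of values $v_i^{(k)}(t)$.

Let $s$ be a stationary process with analytic paths. A *tangent space* of $s$ is a random linear space $\mathcal T(s)$ of analytic functions $\mathbb R\to\mathbb R^n$, of bounded dimension, such that

$$T(\Lambda s)=\Lambda\,\mathcal T(s)\quad\text{a.s., for every probe }\Lambda. \tag{9}$$

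On a finite-dimensional space of analytic functions, $J_k$ is injective for large $k$. Such a space is therefore determined by its images under the $J_k$. It follows that $\mathcal T(s)$, when it exists, is a.s. unique. It is a measurable function of $s$ that depends only on the law of $s$. Uniqueness and stationarity give $\mathcal T(\sigma^ts)=\sigma^t\mathcal T(s)$ a.s.

Let $\mathcal C$ be the class of weakly mixing signals that have a tangent space and satisfy a *strip bound*. This means that, for some constants $\delta,C>0$, almost every path extends holomorphically to $|\mathrm{Im}\,t|<\delta$ and is bounded there by $C$.

**Lemma 2**

(a) *The process (1) has the tangent space*
$$\mathcal T(z)=\{v_\zeta:\zeta\in T(x(0))\},\qquad v_\zeta(t)=dh(x(t))\,d\varphi^t\,\zeta, \tag{10}$$
*where $\varphi$ is the product flow. Its dimension is at most $D$. If $z$ is centered, then $z\in\mathcal C$.*

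(b) *Let $s\in\mathcal C$ and let $P\ne0$ be a real polynomial. Then $\partial s\in\mathcal T(s)$ a.s., $P(\partial)s\in\mathcal C$, and $\mathcal T(P(\partial)s)=P(\partial)\mathcal T(s)$. Moreover, $s$ is a measurable function of $P(\partial)s$, and $P(\partial)s\neq0$ if $s\neq0$.*

(c) *Let $y,y'$ be independent signals. Then $y+y'\in\mathcal C$ if and only if $y,y'\in\mathcal C$. In that case $\mathcal T(y+y')=\mathcal T(y)+\mathcal T(y')$.*

*Proof* (a) For each probe, $\Lambda z$ is an analytic function of $x(0)$ near the compact support. Lemma 1(b) gives (10). The strip bound follows by complexifying the vector field and $h$ in finitely many charts.

(b) Lemma 1(e) gives $J_k\partial s\in J_k\mathcal T(s)$ for every $k$, so $\partial s\in\mathcal T(s)$. The composition $\Lambda P(\partial)$ is a probe, which gives the tangent space. Cauchy's estimate gives the strip bound.

The spectral measure of each coordinate of $s$ is atomless, so $P(i\omega)\neq0$ almost everywhere for this measure. Hence each coordinate of $s(t)$ lies in the closed linear span of the values of $P(\partial)s$.

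(c) If $y,y'\in\mathcal C$, the claim follows from Lemma 1(b), (d). Conversely, suppose that $z=y+y'\in\mathcal C$. We check the three requirements for $y$.

1. *Strip bound.* We have $y=E[z\mid y]$, and averaging preserves a strip bound.
2. *Weak mixing.* Let $H_c$ be the closed subspace of $L^2(y,y')$ formed by the vectors with atomless spectral measure. Conditioning on $y$ commutes with the shift, so it preserves $H_c$. If $f$ is a monomial in values of the path, then $E[f(z)\mid y]$ equals $f(y)$ plus a polynomial in $y$ of lower degree. Since $f(z)\in H_c+\mathbb C$, induction on the degree gives $f(y)\in H_c+\mathbb C$. Polynomials are dense in $L^2(y)$, because $y$ is bounded.
3. *Tangent space.* Fix a probe $\Lambda$ and put $\Lambda_k=(\Lambda,J_k)$. Lemma 1(b), (d) gives $T(\Lambda_ky)\subset T(\Lambda_kz)=\Lambda_k\mathcal T(z)$. As soon as $J_k$ is injective on $\mathcal T(z)$, there is a unique subspace $S_k\subset\mathcal T(z)$ with $\Lambda_kS_k=T(\Lambda_ky)$. By Lemma 1(b),
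$$J_kS_k=T(J_ky)=J_kS_{k+1},\qquad \Lambda S_k=T(\Lambda y).$$
The first identities show that $S_k$ depends neither on $\Lambda$ nor on $k$. The last shows that it satisfies (9). ∎

## B The Separation Theorem for Linear Sensors (Proof)

### B.1 Two Lemmas

Tangent spaces of independent signals can intersect. The first lemma shows that a linear filter removes the intersection.

**Lemma 3** *For $s\in\mathcal C$ there is a real polynomial $P_s\ne0$ with the following property. If $P$ is a non-zero multiple of $P_s$ and $U$ is a fixed finite-dimensional space of analytic functions, then $\mathcal T(P(\partial)s)\cap U=0$ a.s.*

*Proof* Write $\mathcal T=\mathcal T(s)$. Choose increasing finite-dimensional spaces $U_i$ along which $E\dim(\mathcal T\cap U_i)$ tends to its supremum over all finite-dimensional spaces. Put $K=\bigcup_i(\mathcal T\cap U_i)$.

Comparing $U_i$ with $U_i+U$ shows that $\mathcal T\cap U\subset K$ a.s., for each fixed $U$. Thus $K$ is the a.s. smallest random subspace with this property. Consequently $K(\sigma^ts)=\sigma^tK(s)$ a.s.

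We have $K\subset U_i$ for some random $i$. So we can choose a finite-dimensional space $W$, of least dimension, with $\Pr(K\subset W)>0$. All the events $\{K\subset\sigma^tW\}$ have the same probability. By minimality, distinct translates of $W$ give a.s. disjoint events. Hence $W$ has only finitely many translates.

The group $\mathbb R$ has no proper subgroup of finite index, so $W$ is shift-invariant. Ergodicity now gives $K\subset W$ a.s. A finite-dimensional shift-invariant space is closed under $\partial$. Let $P_s$ be the characteristic polynomial of $\partial$ on $W$, so that $P_s(\partial)W=0$.

Finally, $P(\partial)^{-1}U$ is finite-dimensional. Therefore, a.s.,

$$P(\partial)\mathcal T\cap U=P(\partial)\big(\mathcal T\cap P(\partial)^{-1}U\big)\subset P(\partial)W=0.\qquad∎$$

Let $s^1,\dots,s^M\in\mathcal C$ be independent, with sum $z$. Let $P$ be a common non-zero multiple of their polynomials, and write a bar for the application of $P(\partial)$. Condition on all the signals but one and apply Lemma 3 to the remaining one. With Lemma 2(c), this gives

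$$\mathcal T(\bar z)=\mathcal T(\bar s^1)\oplus\dots\oplus\mathcal T(\bar s^M)\quad\text{a.s.} \tag{11}$$

The second lemma is a form of a standard property of weakly mixing extensions.

**Lemma 4** *Let $\xi$ and $\eta$ be independent stationary processes, with $\xi$ ergodic and $\eta$ weakly mixing. Let $H(\xi)$ be a measurable family of vector spaces of bounded dimension, with linear isomorphisms $\sigma^t:H(\xi)\to H(\sigma^t\xi)$. Suppose that $f(\xi,\eta)\in H(\xi)$ is measurable and that $f(\sigma^t\xi,\sigma^t\eta)=\sigma^tf(\xi,\eta)$ a.s. for each $t$. Then $f$ is a.s. a function of $\xi$ alone.*

*Proof* Take copies $\eta_0,\eta_1,\dots$ of $\eta$, independent of each other and of $\xi$, and put $f_i=f(\xi,\eta_i)$. Each process $(\xi,\eta_0,\dots,\eta_r)$ is ergodic. Hence linear independence of $f_1,\dots,f_r$ has probability 0 or 1. Let $r\ge0$ be maximal such that this probability is 1.

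Then $f_0=\sum_{i=1}^rc_if_i$ a.s. The coefficients are unique, hence shift-invariant, hence constant. The right side does not involve $\eta_0$. ∎

### B.2 Common Refinement

**Proposition 1** *Let $(s^m)_{m\le M}$ and $(y^j)_{j\le L}$ be two families in $\mathcal C$, each consisting of independent signals. Suppose that they are jointly stationary and ergodic, and that they have the same sum $z$. Then there are mutually independent signals $u^{mj}$ such that*

$$s^m=\sum_ju^{mj},\qquad y^j=\sum_mu^{mj}. \tag{12}$$

*Proof* Choose one polynomial $P$ for all $M+L$ signals, and put $Q(\partial)=\partial P(\partial)$. By (11),

$$\mathcal T(\bar z)=\bigoplus_m\mathcal T(\bar s^m)=\bigoplus_j\mathcal T(\bar y^j).$$

By Lemma 2(b), $\partial\bar y^j$ and $\partial\bar s^m$ lie in this space. They have unique decompositions

$$\partial\bar y^j=\sum_mv^{mj},\qquad v^{mj}\in\mathcal T(\bar s^m), \tag{13}$$

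$$\partial\bar s^m=\sum_jw^{mj},\qquad w^{mj}\in\mathcal T(\bar y^j). \tag{14}$$

By uniqueness, the new processes are jointly stationary with the old ones. Write $s=(s^m)_m$, $v^m=(v^{mj})_j$ and $v=(v^m)_m$.

*Step 1: given $s$, the array $v$ has finitely many possible values.*

Let $A_k$ be the event that $J_k$ is injective on $\mathcal T(\bar z)$. These events depend only on $z$, and their union has probability one. Put $\xi_k=(J_{k+1}\bar y^j)_j$. By Lemma 1(d), $T(\xi_k)=\prod_jJ_{k+1}\mathcal T(\bar y^j)$.

On $A_k$, summation over $j$ is injective on this space, because the sum of the $\mathcal T(\bar y^j)$ is direct. By Lemma 1(c), on $A_k$ the vector $\xi_k$ lies a.s. in a countable set determined by $z$. Also on $A_k$, applying $J_k$ to (13) determines $v$ from $s$ and $\xi_k$.

The conditional law of $v$ given $s$ is therefore purely atomic. The conditional mass of the realized value is shift-invariant, hence constant. So this law is uniform on a finite set.

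*Step 2: the processes $\hat s^m=(s^m,v^m)$ are weakly mixing and independent.*

The conditional moment $E[(v^m)^{\otimes k}\mid s]$ is a finite sum. It lies in the $k$-th tensor power of $\mathcal T(\bar s^m)^L$, and it commutes with the shift. Apply Lemma 4 with $\xi=s^m$ and with $\eta$ the list of the other signals $s^{m'}$. It shows that this moment depends only on $s^m$.

A finitely supported measure is determined by its moments. Hence the conditional law of $v^m$ given $s$ depends only on $s^m$. As in Step 1, it is uniform on a set of constant finite size $N_m$.

The process $\hat s^m$ is ergodic, being a factor of an ergodic process. Suppose that it has a non-zero eigenfunction of frequency $\omega$. The modulus of this eigenfunction is constant. The product of its $N_m$ values above $s^m$ is then a non-zero eigenfunction of $s^m$, of frequency $N_m\omega$. So $\omega=0$, and $\hat s^m$ is weakly mixing.

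Compare the joint law of $(\hat s^1,\dots,\hat s^M)$ with the product of its marginals. Both give the same law to $s$. Given $s$, the product law is uniform on a product of finite sets, and the joint law is carried by the same product set. The joint law is thus absolutely continuous with respect to the product law. The latter is ergodic, so the two are equal.

Exchanging the two families in Steps 1 and 2 shows that the columns $(w^{mj})_m$, $j=1,\dots,L$, are independent.

*Step 3: construction of the refinement.*

Put $u^{mj}=E[y^j\mid\hat s^m]$. This is a weakly mixing signal with a strip bound, and the rows $(u^{mj})_j$ are independent by Step 2. Also

$$\sum_ju^{mj}=E[z\mid\hat s^m]=s^m.$$

By (13), the bounded centered variable $Q(\partial)y^j(t)$ is a sum of functions of the independent $\hat s^m$. Each summand is then bounded, and the variable equals the sum of its conditional expectations given the $\hat s^m$. Hence

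$$Q(\partial)\Big(y^j-\sum_mu^{mj}\Big)=0.$$

Each coordinate of the process in parentheses has an atomless spectral measure, so the process vanishes. This proves (12).

*Step 4: independence of all the entries.*

The entries of column $j$ are independent and sum to $y^j$. By Lemma 2(c), $u^{mj}\in\mathcal C$ and $\mathcal T(u^{mj})\subset\mathcal T(y^j)$. By Lemma 2(b),

$$Q(\partial)u^{mj}=\partial\bar u^{mj}\in\mathcal T(\bar u^{mj})\subset\mathcal T(\bar y^j).$$

These elements sum over $j$ to $\partial\bar s^m$. Uniqueness in (14) gives $Q(\partial)u^{mj}=w^{mj}$. By Lemma 2(b) again, $u^{mj}$ is a function of $w^{mj}$, so the columns of $(u^{mj})$ are independent.

The entries of one row lie in different columns, so they are independent. The rows are independent too. Hence all the entries are mutually independent. ∎

### B.3 Proof of Theorem 1, Parts 1–3

By Lemma 2, $z$ and all its independent summands belong to $\mathcal C$.

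*Part 1.* Suppose that $z$ has the law of a sum of $K$ independent non-zero signals $r^i$. In (11), the $i$-th space contains $\partial\bar r^i$. This signal is non-zero by Lemma 2(b), so its path is a.s. non-zero by ergodicity. Hence $K\le\dim\mathcal T(\bar z)\le D$. A decomposition with the largest $K$ consists of irreducible signals.

*Part 2.* Apply Proposition 1 to an ergodic joining of two irreducible decompositions. By irreducibility, every row and every column of $(u^{mj})$ has exactly one non-zero entry. The two unordered lists of paths therefore coincide. The comparison principle gives $\Psi$.

*Part 3.* The argument for part 1 applies to each $y^j\in\mathcal C$. On an enlarged probability space, decompose the $y^j$ into irreducible signals, independently for different $j$. Then apply part 2. ∎

## C Hyperbolic Sources

In this section all the systems are weakly mixing and hyperbolic. Let $\mathcal T_\tau(z)$ be the restriction of $\mathcal T(z)$ to $\tau\mathbb Z$. By (9), its restriction to any finite window is $T$ of the corresponding vector of samples. A finite-dimensional space of sequences is determined by these restrictions. So $\mathcal T_\tau(z)$ is a function of the samples that depends only on their law.

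Regard $V_1,\dots,V_M$ as commuting vector fields on the product manifold. The *partial velocities* are the sequences

$$b^m_k=(V_mh)(x(k\tau)).$$

For $c\in\mathbb R^M$, let $\Phi^c=\varphi_1^{c_1}\times\dots\times\varphi_M^{c_M}$. This map is ergodic on the coordinates with $c_m\ne0$, and it fixes the others. Consequently,

$$\text{if all sources are audible and }h\circ\Phi^c=h\text{ a.s., then }c=0. \tag{15}$$

### C.1 Bounded Tangent Sequences

**Lemma 5** *For every analytic $h$, the bounded elements of $\mathcal T_\tau(z)$ are a.s. exactly the linear combinations of $b^1,\dots,b^M$. If all sources are audible, these $M$ sequences are a.s. linearly independent.*

*Proof* By Lemma 1(d), (e), each $V_m$ lies in $T(x(0))$. So (10) gives $b^m\in\mathcal T_\tau(z)$. These sequences are bounded.

By Oseledets' theorem [28] and hyperbolicity, the tangent space of the product manifold at $x(0)$ splits invariantly as

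$$E^s\oplus\mathrm{span}(V_1,\dots,V_M)\oplus E^u.$$

Under $d\varphi^t$, vectors of $E^s$ tend to zero as $t\to+\infty$, and vectors of $E^u$ tend to zero as $t\to-\infty$. Thus every $v\in\mathcal T_\tau(z)$ can be written as

$$v=v^s+\sum_mc_mb^m+v^u,$$

where $v^s$ and $v^u$ are the samples of $v_\zeta$ for some $\zeta\in E^s$ and $\zeta\in E^u$, respectively. The sequence $v^s$ tends to zero at $+\infty$, and $v^u$ tends to zero at $-\infty$. If $v$ is bounded, it follows that both $v^s$ and $v^u$ are bounded on all of $\mathbb Z$.

Let $H$ be the space of bounded sequences of the form $(v_\zeta(k\tau))_k$ with $\zeta\in E^u$. It is finite-dimensional and commutes with the shift. So there are constants $R$ and $\gamma>0$ such that the following event has positive probability:

$$\max_{|k|\le R}|v_k|\ge\gamma\sup_k|v_k|\quad\text{for all }v\in H.$$

By ergodicity, this event a.s. occurs for infinitely many negative shifts. Hence no non-zero element of $H$ tends to zero at $-\infty$. Every element does tend to zero there, so $H=0$ and $v^u=0$. Reversing time gives $v^s=0$.

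For the last claim, the time-averaged Gram matrix of the $b^m$ is a.s. equal to $(E\langle V_mh,V_{m'}h\rangle)_{m,m'}$. If this matrix is singular, then $\sum_mc_mV_mh=0$ a.s. for a fixed $c\ne0$. Integration along $\Phi^{tc}$ gives $h\circ\Phi^c=h$ a.s., contrary to (15). ∎

*Proof of Theorem 1, part 4.* Suppose that $s^m$ has the law of $y+y'$, with independent non-zero signals $y,y'$. By Lemma 2, the samples of $\dot y$ and $\dot y'$ are bounded elements of $\mathcal T_\tau(y+y')$. Their time-averaged Gram matrix is diagonal with positive entries, so they are linearly independent. Lemma 5 for the single system $x^m$ allows only one bounded direction. This is a contradiction. ∎

### C.2 Proof of Theorem 2

Take two models, marking the second with primes. Consider an ergodic joining for the shift by $\tau$, in which the samples agree. By the comparison principle, it suffices to show that $M=M'$ and that $Z'$ equals $Z$ up to a permutation of the arguments.

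*Step 1: the velocities differ by a constant matrix.*

The two sampled tangent spaces coincide. By Lemma 5, $M=M'$ and

$$b'^j=\sum_mB_{jm}b^m$$

for a unique invertible matrix $B$. This matrix is shift-invariant, hence constant. Put $W_j=\sum_mB_{jm}V_m$.

*Step 2: the fields differ by the same matrix.*

We claim that, for every multi-index $\alpha$,

$$(V'^\alpha h')(x'(0))=(W^\alpha h)(x(0))\quad\text{a.s.} \tag{16}$$

This holds for $\alpha=0$. Suppose that it holds for $|\alpha|\le\ell$, and form the stacked sensors

$$h_\ell=(W^\alpha h)_{|\alpha|\le\ell},\qquad h'_\ell=(V'^\alpha h')_{|\alpha|\le\ell}.$$

By stationarity they have equal samples, and hence equal sampled tangent spaces. Lemma 5 shows that the samples of $V'_jh'_\ell$ equal those of $\sum_ic_iW_ih_\ell$, for some coefficients $c_i$.

In the block $\alpha=0$, this reads $b'^j=\sum_ic_ib'^i$. So $c_i=\delta_{ij}$, which proves (16) for $|\alpha|=\ell+1$.

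Both fields are analytic on $\mathbb R^M$, and (16) compares their Taylor coefficients. Therefore

$$Z'(\mathbf t)=Z(B^T\mathbf t)\quad\text{for all }\mathbf t\in\mathbb R^M,\text{ a.s.} \tag{17}$$

*Step 3: $B^T\mathbf 1=\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.*

Applied to the shifted pair, (17) gives $Z'(\mathbf t+\tau\mathbf 1)=Z(B^T\mathbf t+\tau\mathbf 1)$. Applied directly, it gives $Z'(\mathbf t+\tau\mathbf 1)=Z(B^T\mathbf t+\tau B^T\mathbf 1)$. Thus $Z$ is invariant under translation by $\tau(B^T\mathbf 1-\mathbf 1)$. This vector is zero by (15).

*Step 4: $B$ is a permutation matrix.*

We show that the law of $Z$ is ergodic under translations along $\mathbb Rc$ if and only if every $c_m$ is non-zero. If every $c_m$ is non-zero, then the flow $\Phi^{tc}$ is weakly mixing, and $Z$ is a factor of it.

Conversely, suppose that $c_m=0$ and that the law is ergodic in direction $c$. Let $f(Z)$ and $g(x^m(0))$ be bounded. The averages of $f(Z)$ in direction $c$ tend to $Ef(Z)$, while $x^m$ stays fixed. Hence $Z$ is independent of $x^m(0)$.

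Now take $g$ centered, and average $f(Z)g(x^m(0))$ along the $m$-th axis. By the independence just proved, its correlation function is the product of those of $f$ and $g$. Since $x^m$ is weakly mixing, the averages tend to zero in $L^2$. This motion fixes the other states $x^{-m}(0)$, so

$$E\big[f(Z)\,g(x^m(0))\,q(x^{-m}(0))\big]=0$$

for every bounded $q$ and every bounded centered $g$. Thus every $f(Z)$ is a function of $x^{-m}(0)$, which contradicts audibility.

The same description of the ergodic directions holds for $Z'$. By (17), $B^T$ maps the union of the coordinate hyperplanes onto itself. It therefore has exactly one non-zero entry in each row and column. By Step 3 these entries equal 1. ∎

### C.3 Proof of Theorem 3

*Parts 1 and 2.* Let $r_\ell$ be the rank of evaluation at $\ell$ consecutive sampling times on $\mathcal T(z)$. If the window is translated by $t$, this is the rank of a matrix that is analytic in $t$. It equals its maximum over $t$ outside a discrete set. By stationarity it a.s. equals that maximum at $t=0$, and by ergodicity the maximum is constant. So $r_\ell$ is deterministic.

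We have $r_0=0$, $r_{\ell+1}-r_\ell\in\{0,1\}$ and $r_\ell\le D$. Also $r_1=1$, because $\dot z\in\mathcal T(z)$ is non-zero. Let $p$ be the first index with $r_{p+1}=r_p$. Then $r_\ell=\ell$ for $\ell\le p$, and $1\le p\le D$.

By Lemma 1(a), windows of at most $p$ samples give probability zero to every analytic hypersurface. For a window of $p+1$ samples, the space $T$ is a hyperplane. It projects bijectively onto the first $p$ coordinates and also onto the last $p$. Lemma 1(a) and the implicit function theorem give the graphs (5). They also show that any such graph through the observed point a.s. has tangent plane $T$. This plane is the relation (6), with $g_p(k)\ne0$.

The solutions of (6) on $\mathbb Z$ thus form a $p$-dimensional space. It contains $\mathcal T_\tau(z)$, whose dimension is at least $r_p=p$, so the two spaces are equal. In model (2) every source is audible and $b^m_k=\dot s^m(k\tau)$. Part 2 now follows from Lemma 5.

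*Part 3.* Apply Theorem 2 to the single system $x^m$ with the non-constant sensor $V_ma^m$. It shows that the samples of $\dot s^m$ determine the whole path $\dot s^m$. They therefore determine $s^m$, which is the primitive with zero time average. The other sources are centered and independent of $x^m$, which gives (7). ∎

## References

1. Szabó, Z., Póczos, B., Lőrincz, A.: Auto-regressive independent process analysis without combinatorial efforts. Pattern Analysis and Applications **13** (2010) 1–13
2. Comon, P.: Independent component analysis, a new concept? Signal Processing **36** (1994) 287–314
3. Cardoso, J.: Multidimensional independent component analysis. In: ICASSP '98. Volume 4. (1998) 1941–1944
4. Szabó, Z., Póczos, B., Lőrincz, A.: Separation theorem for independent subspace analysis and its consequences. Pattern Recognition **45** (2012) 1782–1791
5. Szabó, Z.: Towards nonstationary, nonparametric independent process analysis with unknown source component dimensions. arXiv:1008.1393 (2010)
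6. Davies, M.E., James, C.J.: Source separation using single channel ICA. Signal Processing **87** (2007) 1819–1832
7. Behr, M., Munk, A.: Identifiability for blind source separation of multiple finite alphabet linear mixtures. arXiv:1505.05272 (2015)
8. Tsimring, L.S., Sushchik, M.M.: Multiplexing chaotic signals using synchronization. Physics Letters A **213** (1996) 155–166
9. Krishnagopal, S., Girvan, M., Ott, E., Hunt, B.: Separation of chaotic signals by reservoir computing. arXiv:1910.10080 (2019)
10. Lu, Z., Kim, J.Z., Bassett, D.S.: Supervised chaotic source separation by a tank of water. arXiv:1912.07444 (2019)
11. Furstenberg, H.: Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. Mathematical Systems Theory **1** (1967) 1–49
12. Takens, F.: Detecting strange attractors in turbulence. In: Lecture Notes in Mathematics 898. Springer (1981) 366–381
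13. Sauer, T., Yorke, J.A., Casdagli, M.: Embedology. Journal of Statistical Physics **65** (1991) 579–616
14. Hyvärinen, A., Morioka, H.: Nonlinear ICA of temporally dependent stationary sources. In: AISTATS (2017)
15. Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, E., Hyvärinen, A.: Disentangling identifiable features from noisy data with structured nonlinear ICA. In: NeurIPS (2021)
16. Schell, A., Oberhauser, H.: Nonlinear independent component analysis for discrete-time and continuous-time signals. Annals of Statistics **51** (2023) 487–518
17. Levin, D.N.: Performing nonlinear blind source separation with signal invariants. arXiv:0904.0643 (2009)
18. Pillay, A., Ziegler, M.: Jet spaces of varieties over differential and difference fields. Selecta Mathematica **9** (2003) 579–599
19. Bonomo, W., Rocha, J., Varandas, P.: The centralizer of Komuro-expansive flows and expansive $\mathbb R^d$ actions. Mathematische Zeitschrift **289** (2018) 1059–1088
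20. Glasner, E.: Ergodic Theory via Joinings. American Mathematical Society (2003)
21. Tucker, W.: A rigorous ODE solver and Smale's 14th problem. Foundations of Computational Mathematics **2** (2002) 53–117
22. Luzzatto, S., Melbourne, I., Paccaut, F.: The Lorenz attractor is mixing. Communications in Mathematical Physics **260** (2005) 393–401
23. Araújo, V., Melbourne, I.: Exponential decay of correlations for nonuniformly hyperbolic flows with a $C^{1+\alpha}$ stable foliation, including the classical Lorenz attractor. Annales Henri Poincaré **17** (2016) 2975–3004
24. Araújo, V., Pacifico, M.J., Pujals, E.R., Viana, M.: Singular-hyperbolic attractors are chaotic. Transactions of the American Mathematical Society **361** (2009) 2431–2485
25. Howe, R.E., Moore, C.C.: Asymptotic properties of unitary representations. Journal of Functional Analysis **32** (1979) 72–96
26. Linnik, Yu.V., Ostrovskii, I.V.: Decomposition of Random Variables and Vectors. American Mathematical Society (1977)
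27. Cornfeld, I.P., Fomin, S.V., Sinai, Ya.G.: Ergodic Theory. Springer (1982)
28. Oseledets, V.I.: A multiplicative ergodic theorem. Transactions of the Moscow Mathematical Society **19** (1968) 197–231
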